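# Learning to Control at the Critical Packet-Drop Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unstable plant can be stabilized over an erasure link only if the drop probability $p$ is below a critical value $p_c$. We ask how the price of not knowing the cost function behaves as $p$ approaches $p_c$. For generic single-input linear systems of any order with adversarial quadratic costs, we prove that the minimax regret against all mean-square stabilizing gains is $(\Lambda+o(1))\,\epsilon^{-1}\log(\epsilon T)$ as $\epsilon\to0$ and $\epsilon T\to\infty$. Here $\epsilon\asymp p_c-p$, $T$ is the horizon, and $\Lambda>0$ is the value of an explicit finite-dimensional maximization. The constant is attained by following the leader with lead compensation, and is not attained without the compensation. The lower bound uses costs that are highly predictable, but whose predictability is of no use to the controller.**

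## I. Introduction

Packet losses limit what feedback can achieve. For a single-input plant with unstable eigenvalues $\lambda_1,\dots,\lambda_d$, mean-square stabilization over a Bernoulli erasure link is possible exactly when $p<p_c:=\prod_i|\lambda_i|^{-2}$ [2], [3]. Aggarwal, Velicheti and Başar [1] added a second difficulty: the cost matrices are adversarial and are revealed only after the controller acts. Extending [4], they obtained $\mathcal O(\sqrt T)$ regret against *mean-square strongly stable* (MSSS) policies. Their experiments show learning succeeding for small $p$ and failing for large $p$.

In this paper, we ask how learning breaks down between these regimes. Two effects compete as $p\uparrow p_c$. The state variance and the memory of the loop both grow like $(p_c-p)^{-1}$, which makes mistakes expensive. But the set of stabilizing gains shrinks to a point, which leaves less to learn.

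Our contributions are as follows. (a) We determine the minimax regret near the threshold, including its leading constant, with errors uniform in the horizon. The costs may be singular, and the benchmark contains every mean-square stabilizing gain. (b) We give an algorithm that attains the constant, and show that following the leader does not. (c) We show that the divergence of the logarithmic term is caused by correlation in time: for i.i.d. costs, the regret is only $\mathcal O(\epsilon^{-1}+\log T)$.

Without packet drops, polylogarithmic regret is known for strongly convex costs [5], [6], and logarithmic regret for online Riccati updates under a boundedness assumption [7]. Learning with memory is studied in [8], and [9] gives the worst-case dependence of $\sqrt T$ regret on the memory. Recently, [10] found the sharp dependence of $\sqrt T$ regret on the benchmark's decay margin, and showed that under strong convexity a slow benchmark need not increase regret by itself. Those bounds treat the cost of correcting a state error as fixed, whereas near $p_c$ *every* controller is slow. The lower bounds in [11] grow near marginal stability, but concern unknown dynamics. To our knowledge, even the order of the regret near $p_c$ was not known. We borrow the standard analysis of follow-the-leader [12], [13], the idea of derivative action in learning [14], inverse optimal control [15], and the use of dependent random adversaries for lower bounds [16].

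Sec. II formulates the problem and Sec. III describes the benchmark near the threshold. Sec. IV reduces the control problem to an online problem with one slow state. Sec. V presents the algorithm and the main theorem, followed by an example (Sec. VI), a discussion (Sec. VII) and three appendices.

**Notations:** We write $\bar p=1-p$, and $\dagger$ denotes the adjoint for the trace inner product. The letter $C$ denotes a positive constant that may change between lines. It and the constants in $\mathcal O(\cdot)$ and $\asymp$ never depend on $p$, $T$ or the cost sequence. All estimates are for $p$ sufficiently close to $p_c$.

## II. Problem Formulation

As in [1], consider

$$X_{k+1}=AX_k+\alpha_kBU_k+W_k,\qquad X_1=W_0, \tag{1}$$

with $X_k\in\mathbb R^n$ and $U_k\in\mathbb R$. The noises $W_k$ are centered Gaussian with covariance $\Omega\succ0$, and $\alpha_k\in\{0,1\}$ vanishes with probability $p$. All these variables are independent. The cost is

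$$J_T=\mathbb E\sum_{k=1}^T\big(X_k^\top Q_kX_k+\alpha_kR_kU_k^2\big).$$

The pairs $Y_k=(Q_k,R_k)$ are chosen in advance from the closure of the set used in [1],

$$\mathcal Y=\{(Q,R):Q\succeq0,\ \mathrm{Tr}\,Q\le\zeta,\ 0\le R\le\zeta\},$$

and $Y_k$ is revealed after $U_k$ is chosen. A controller $\mathcal C$ knows $(A,B,\Omega,p,\zeta,T)$ and observes the state and the past drops. It may be nonlinear and randomized, provided its inputs have finite second moments.

Under $U_k=KX_k$, the second moment of the state obeys $\Sigma_{k+1}=\mathcal L_K\Sigma_k+\Omega$ and the stage cost is $\mathrm{Tr}(M_{Y_k}(K)\Sigma_k)$, where

$$\mathcal L_KZ=pAZA^\top+\bar p(A+BK)Z(A+BK)^\top,\qquad M_Y(K)=Q+\bar pRK^\top K.$$

Let $\mathcal M$ be the set of all $K$ for which $\mathcal L_K$ has spectral radius less than one.

**Problem 1.** *Determine, as $p\uparrow p_c$, the minimax regret*

$$\mathcal R_T^*=\inf_{\mathcal C}\ \sup_{Y_1,\dots,Y_T\in\mathcal Y}\Big[J_T(\mathcal C)-\inf_{K\in\mathcal M}J_T(K)\Big].$$

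**Assumption 1.** *The pair $(A,B)$ is controllable and $A$ has no eigenvalue on the unit circle. The multiset of its $d\ge1$ unstable eigenvalues is not invariant under any nontrivial rotation about the origin.*

This holds for almost every unstable single-input plant. We set

$$\rho=(p/p_c)^{1/d},\qquad \epsilon=1-\rho\sim\frac{p_c-p}{d\,p_c},\qquad L=\log(1+\epsilon T).$$

## III. The Benchmark Set near the Threshold

The first lemma identifies a fastest gain $K_*$, whose mean-square decay rate is $\rho$, and shows that it has only one slow mode. It uses the classical minimum-energy Riccati solution that underlies the formula for $p_c$ [2].

**Lemma 1.** *For $p\le p_c$ near $p_c$, there exist $P\succeq0$, $S\succ0$ and a nonzero $K_*$ in the row space of $A$, all smooth in $p$, such that for every $K$,*

$$\mathcal L_K^\dagger P=\rho P+(K-K_*)^\top(K-K_*),\qquad \bar pB^\top P(A+BK)=K-K_*. \tag{2}$$

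*With $\mathcal L:=\mathcal L_{K_*}$, we have $\mathcal LS=\rho S$ and $\mathrm{Tr}(PS)=1$. Further, let $Z^\perp:=Z-\mathrm{Tr}(PZ)S$ and $\mathcal NZ:=\mathcal L(Z^\perp)=(\mathcal LZ)^\perp$. Then $\sum_{j\ge0}\|\mathcal N^j\|\le C$.*

*Proof.* Let $(\tilde A,\tilde B)=(A,B)/\sqrt\rho$. Choose coordinates in which $\tilde A=\mathrm{Diag}(A_u,A_s)$ splits into unstable and stable parts, and let $B_u$ be the upper block of $\tilde B$. The equation $A_uGA_u^\top=G+B_uB_u^\top$ has a unique solution $G\succ0$. Put

$$P=\mathrm{Diag}(G^{-1},0),\qquad K_*=-(B^\top PB)^{-1}B^\top PA.$$

Taking determinants gives $1+\tilde B^\top P\tilde B=(\det A_u)^2=1/p$. The matrix inversion lemma then gives

$$A^\top PA=\rho P+\bar p(B^\top PB)K_*^\top K_*.$$

It also shows that $F=\tilde A+\bar p\tilde BK_*$ is block triangular with diagonal blocks $GA_u^{-\top}G^{-1}$ and $A_s$, so $F$ is stable. Rescale $P$ so that $\bar pB^\top PB=1$. Expanding now yields (2).

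Next,

$$\rho^{-1}\mathcal LZ=FZF^\top+p\bar p\,(K_*ZK_*^\top)\tilde B\tilde B^\top.$$

By controllability, $S_0=\sum_{j\ge0}F^j\tilde B\tilde B^\top F^{j\top}\succ0$, and

$$\rho^{-1}\mathcal LS_0=S_0+(p\bar pK_*S_0K_*^\top-1)\tilde B\tilde B^\top.$$

Pairing with $P$ gives $p\bar pK_*S_0K_*^\top=1$. Thus $K_*\neq0$, and we take $S=S_0/\mathrm{Tr}(PS_0)$.

By continuity, it remains to show that $\mathcal N$ has spectral radius below one at $p=p_c$. Suppose $\mathcal NZ=zZ$ with $Z\ne0$ and $|z|\ge1$. Then $\mathrm{Tr}(PZ)=0$ and $\mathcal LZ=zZ$, so

$$Z=p\bar p\,(K_*ZK_*^\top)\sum_jz^{-j-1}F^jBB^\top F^{j\top}.$$

Hence $\sum_jm_jz^{-j-1}=1$, where the numbers $m_j=p\bar p(K_*F^jB)^2$ sum to one. This forces $z^{j+1}=1$ whenever $m_j>0$. Therefore

$$\frac{\det(sI-A)}{\det(sI-F)}=1+\bar p\sum_jK_*F^jB\,s^{-j-1}$$

is invariant under the rotation $s\mapsto zs$. Its zeros outside the unit disc are the $\lambda_i$, so Assumption 1 gives $z=1$. Then $Z$ is a nonzero multiple of $S$, contradicting $\mathrm{Tr}(PZ)=0$. □

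We parametrize gains as $K(\theta)=K_*+\epsilon\theta$. Row vectors carry the inner product

$$\langle\theta,\theta'\rangle=\mathrm{Tr}(P\Omega)\,\theta S\theta'^\top\quad\text{evaluated at }p=p_c,$$

with norm $|\cdot|$. The next lemma shows that only bounded $\theta$ matter in the benchmark.

**Lemma 2.** *There is a constant $D_0$ such that $J_T(K(\theta))\ge J_T(K_*)-C/\epsilon$ whenever $K(\theta)\in\mathcal M$ and $|\theta|>D_0$.*

*Proof.* Let $K=K_*+\Delta\in\mathcal M$. Its second moments $\Sigma_k$ increase to a limit $\Sigma_\infty$. Put $e_k=\mathrm{Tr}(P\Sigma_k)$ and $q_k=\Delta\Sigma_k\Delta^\top$. Then

$$e_{k+1}=\rho e_k+\mathrm{Tr}(P\Omega)+q_k,\qquad \Sigma_{k+1}^\perp=\mathcal N\Sigma_k^\perp+[\Omega+(\mathcal L_K-\mathcal L)\Sigma_k]^\perp,$$

and $\|(\mathcal L_K-\mathcal L)\Sigma_k\|\le C(\sqrt{q_k\|\Sigma_k\|}+q_k)$.

In the limit, $\mathrm{Tr}(P\Omega)+q_\infty=\epsilon e_\infty$. Hence $\|\Sigma_\infty^\perp\|\le C\sqrt\epsilon\,\|\Sigma_\infty\|$ and $\Sigma_\infty=e_\infty(S+\mathcal O(\sqrt\epsilon))$. Since $q_\infty\le\epsilon e_\infty$, we get $|\Delta|\le C\sqrt\epsilon$.

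For finite $k$, monotonicity gives $\|\Sigma_k^\perp\|\le C(1+|\Delta|\,\|\Sigma_k\|)$. Together with $\Sigma_k\succeq\Omega$, this implies $C^{-1}e_kI\preceq\Sigma_k\preceq Ce_kI$. Mark quantities under $K_*$ with a star, so that $e_k^*\asymp\min(k,1/\epsilon)$. For $k\ge2$,

$$e_k-e_k^*=\sum_{j<k}\rho^{k-1-j}q_j\ge C^{-1}(|\Delta|e_k^*)^2,\qquad\|(\Sigma_k-\Sigma_k^*)^\perp\|\le C|\Delta|e_k.$$

Also $\mathrm{Tr}(M_Y(K_*)S)\ge\|Y\|/C$ on $\mathcal Y$. With $x=|\Delta|e_k^*$, the stage cost of $K$ minus that of $K_*$ is therefore at least

$$\|Y_k\|\big(C^{-1}(e_k-e_k^*)-C|\Delta|e_k\big)\ge\|Y_k\|(C^{-1}x^2-Cx).$$

This is always at least $-C$, as is the difference at $k=1$. It is nonnegative for $k\ge1/\epsilon$ if $|\Delta|>D_0\epsilon$ and $D_0$ is large. □

**Remark 1.** The MSSS class of [1] is contained in $\mathcal M$, but cannot serve as the benchmark here: for $d\ge2$ it is empty when $p_c/(2-p_c)\le p<p_c$. Indeed, MSSS requires coordinates in which $s=\|A+BK\|<1$ and $\bar ps^2+p\|A\|^2<1$. Since $BK$ has rank at most one, the second singular value of $A$ is at most $s$. Weyl's product inequality then gives $p_c^{-1/2}\le s\|A\|$. Hence $1>\bar ps^2+(p/p_c)s^{-2}\ge(p/p_c)(2-p_c)$.

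## IV. Reduction to One Slow State

Define three linear functions of $Y$, **all evaluated at $p=p_c$**:

$$c(Y)=\mathrm{Tr}(M_Y(K_*)S),\qquad H(Y)=\sum_{j\ge0}(\mathcal N^\dagger)^j\big(M_Y(K_*)-c(Y)P\big),$$

$$g(Y)=-\bar p\,\big(RK_*+B^\top H(Y)(A+BK_*)\big).$$

On $\mathcal Y$ we have $c(Y)\asymp\|Y\|$. Each term of $H(Y)$ is orthogonal to $S$, and $\mathcal N^\dagger=\mathcal L^\dagger$ on such matrices. Thus, by smoothness in $p$,

$$M_Y(K_*)+\mathcal L^\dagger H(Y)=c(Y)P+H(Y)+\mathcal O(\epsilon\|Y\|). \tag{3}$$

Write $\mathcal L_{K(\theta)}=\mathcal L+\epsilon\mathcal E_\theta$. The operator $\mathcal E_\theta$ is a polynomial in $\theta$ with bounded coefficients, and (2) gives

$$\mathrm{Tr}(P\,\mathcal E_\theta Z)=\epsilon\,\theta Z\theta^\top. \tag{4}$$

In this section, all $\theta$ lie in a fixed ball, on whose radius the constants may depend.

**Lemma 3.** *Let $Z_{k+1}=\mathcal L_{K(\theta_k)}Z_k+\Xi_k$ and $a=\|Z_1\|+\sum_{k<T}\|\Xi_k\|$. Then $\sum_{k\le T}\|Z_k\|\le Ca/\epsilon$ and $\sum_{k\le T}\|Z_k^\perp\|\le Ca$. In particular, $K(\theta)\in\mathcal M$.*

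*Proof.* Let $s=\sum_{k\le T}\|Z_k\|$. By (2) and (4), $\sum|\mathrm{Tr}(PZ_k)|\le C(a+\epsilon^2s)/\epsilon$. By Lemma 1, $\sum\|Z_k^\perp\|\le C(a+\epsilon s)$. Add the two bounds and absorb $C\epsilon s$ into the left side. The last claim is the case $\Xi_k=0$, $\theta_k=\theta$. □

Let $\Sigma(\theta)$ be the steady-state second moment under $K(\theta)$. Define the excess steady-state cost

$$f_Y(\theta)=\mathrm{Tr}\big(M_Y(K(\theta))\Sigma(\theta)\big)-\mathrm{Tr}\big(M_Y(K_*)\Sigma(0)\big).$$

We abbreviate $f_{Y_k},c(Y_k),g(Y_k)$ to $f_k,c_k,g_k$.

**Proposition 1** (Reduction)**.** *With the error measured in the $C^2$ norm,*

$$f_Y(\theta)=c(Y)|\theta|^2-2\langle g(Y),\theta\rangle+\mathcal O(\epsilon\|Y\|). \tag{5}$$

*For a deterministic sequence $\theta_k$, set $\theta_0=0$, $\mathrm{TV}=\sum_{k\le T}|\theta_k-\theta_{k-1}|$, and*

$$y_1=0,\qquad y_{k+1}=\rho y_k+\epsilon|\theta_k|^2,\qquad z_k=y_k-|\theta_k|^2.$$

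*Then the cost of $U_k=K(\theta_k)X_k$ satisfies*

$$J_T-J_T(K_*)=\sum_{k=1}^T\big[f_k(\theta_k)+c_kz_k\big]+\mathcal O(\epsilon^{-1}+\mathrm{TV}). \tag{6}$$

*Proof.* Lemma 1 gives $\bar\Sigma:=\epsilon\Sigma(0)=\mathrm{Tr}(P\Omega)S+\mathcal O(\epsilon)$. The matrix $V=V(\theta):=\Sigma(\theta)-\Sigma(0)$ solves $V-\mathcal LV=\mathcal E_\theta(\bar\Sigma+\epsilon V)$, that is,

$$\mathrm{Tr}(PV)=\theta(\bar\Sigma+\epsilon V)\theta^\top,\qquad V^\perp=(I-\mathcal N)^{-1}[\mathcal E_\theta(\bar\Sigma+\epsilon V)]^\perp.$$

A Neumann series shows that $V$ is bounded in $C^2$, so $\mathrm{Tr}(PV)=|\theta|^2+\mathcal O(\epsilon)$ in $C^2$. By (3),

$$f_Y=c(Y)\mathrm{Tr}(PV)+\mathrm{Tr}(H(Y)\mathcal E_\theta\bar\Sigma)+2\bar pRK_*\bar\Sigma\theta^\top+\mathcal O(\epsilon\|Y\|).$$

The second term is $2\bar pB^\top H(Y)(A+BK_*)\bar\Sigma\theta^\top+\mathcal O(\epsilon\|Y\|)$. This proves (5).

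For (6), write $\Sigma_k=\Sigma(\theta_k)+Z_k+E_k$, where

$$Z_{k+1}=\mathcal L_{K(\theta_k)}Z_k-V(\theta_{k+1})+V(\theta_k),\qquad Z_1=-V(\theta_1),$$

$$E_{k+1}=\mathcal L_{K(\theta_k)}E_k,\qquad E_1=\Omega-\Sigma(0).$$

Lemma 3 gives $\sum(\epsilon\|Z_k\|+\|Z_k^\perp\|)\le C\,\mathrm{TV}$. Moreover,

$$z_{k+1}=\rho z_k-|\theta_{k+1}|^2+|\theta_k|^2,\qquad z_0=0. \tag{7}$$

By (4), $\mathrm{Tr}(PZ_k)$ obeys the same recursion up to $\mathcal O(\epsilon^2\|Z_k\|+\epsilon|\theta_{k+1}-\theta_k|)$. Hence $\sum|\mathrm{Tr}(PZ_k)-z_k|\le C\,\mathrm{TV}$, and $Z$ contributes $\sum c_kz_k+\mathcal O(\mathrm{TV})$ to the cost.

Finally, $\sum\|E_k\|\le C\epsilon^{-2}$. Let $E_k^*$ be the corresponding sequence for $\theta_k\equiv0$. The difference $E_k-E_k^*$ evolves under $\mathcal L$ with forcing $\epsilon\mathcal E_{\theta_k}E_k$, so (4) and Lemma 1 give $\sum\|E_k-E_k^*\|\le C/\epsilon$. Since $M_Y(K(\theta))-M_Y(K_*)=\mathcal O(\epsilon)$, the costs of the two transients differ by $\mathcal O(1/\epsilon)$. □

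To first order, the summand in (6) is $c_ky_k-2\langle g_k,\theta_k\rangle$. A departure from $K_*$ earns its reward at once. It is paid for over the next $1/\epsilon$ rounds, at prices not yet revealed.

## V. Regret Analysis

By (5), the optimal scaled gain for a fixed cost $Y$ tends to $g(Y)/c(Y)$. The set of these gains,

$$\Theta=\{g(Y)/c(Y):Y\in\mathcal Y\setminus\{0\}\},$$

is compact and convex, being the image under $g$ of the semidefinite pairs with $c=1$. It contains $0$, because $c(P,0)=1$ and $g(P,0)=0$ for the critical $P$. Define

$$\boxed{\ \Lambda=\frac12\max\Big\{\langle g(Y),\vartheta\rangle-\frac{|g(Y)|^2}{c(Y)}\ :\ Y\in\mathcal Y,\ \vartheta\in\Theta,\ g(Y)\text{ and }\vartheta\text{ linearly dependent}\Big\},\ } \tag{8}$$

where the objective is zero at $Y=0$.

This constant is positive. The linear map $g$ is nonzero, since it sends $(-\bar pK_*^\top K_*,1)$ to $-\bar pK_*$. So some $\hat Y\in\mathcal Y$ has $g(\hat Y)\ne0$. Take $\vartheta=g(\hat Y)/c(\hat Y)$ and let $Y$ be a small positive multiple of $\hat Y+(P,0)$.

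To state the algorithm, let $D_1=\max\{D_0,2\max_\Theta|\vartheta|\}$ and

$$\varphi(Y,\ell)=g(Y)-c(Y)\ell+N\big(|\ell|^2g(Y)-\langle g(Y),\ell\rangle\ell\big).$$

---
**Algorithm 1** Lead-Compensated Follow-the-Leader

1. Parameters: $N\ge1$ and $\eta=\sqrt\epsilon$. Initialize $Y_1'=Y_1''=0$ and $\tau_1=1$.
2. For $k=1,2,\dots$:
   - Compute the leader $\ell_k=\arg\min_{|\theta|\le D_1}\{|\theta|^2/\epsilon+\sum_{j<k}f_j(\theta)\}$.
   - Set $v_k=\varphi(Y_k'',\ell_k)+N^3g(Y_k'-Y_k'')$ and $\theta_k=\ell_k+v_k/\tau_k$.
   - Apply $U_k=K(\theta_k)X_k$ and receive $Y_k$.
   - Update $Y_{k+1}'=Y_k'+\eta(Y_k-Y_k')$, $\ Y_{k+1}''=Y_k''+\eta(Y_k'-Y_k'')$, $\ \tau_{k+1}=\tau_k+\epsilon c_k$.
---

The term $g-c\ell$ extrapolates the leader $1/\epsilon$ rounds ahead, which cancels the lag in $y_k$. The terms with $N$ and $N^3$ exploit any adversary that turns the leader or changes the costs quickly. Since $f_Y$ is linear in $Y$, each round solves one strongly convex program in $n$ variables, with constant memory. The horizon is not used.

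**Theorem 1.** *Suppose that Assumption 1 holds. For every $\delta>0$ there are $\epsilon_0>0$ and $C_\delta$ such that, for all $0<\epsilon\le\epsilon_0$ and all $T\ge1$,*

$$\big|\,\epsilon\,\mathcal R_T^*-\Lambda\log(1+\epsilon T)\,\big|\le\delta\log(1+\epsilon T)+C_\delta .$$

*In particular, $\mathcal R_T^*\sim\Lambda\epsilon^{-1}\log(\epsilon T)$ as $\epsilon\to0$ and $\epsilon T\to\infty$, at any relative speed. Algorithm 1, with $N$ depending on $\delta$, attains the upper bound. The lower bound holds even for controllers that see $Y_k$ before choosing $U_k$.*

*Proof.* See Appendix B. □

The next result describes what happens without the compensation.

**Proposition 2.** *Under Assumption 1, consider the controller $U_k=K(\ell_k)X_k$.*

1) *If the $Y_k$ are i.i.d., its expected regret is at most $C(\epsilon^{-1}+L)$.*

2) *If $(Y,\vartheta)$ attains (8), its worst-case regret $\mathcal R_T$ satisfies*

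$$\liminf_{\epsilon\to0}\ \liminf_{T\to\infty}\frac{\epsilon\,\mathcal R_T}{\log T}\ge\frac\Lambda2\Big(1+\frac{c(Y)|\vartheta|}{|g(Y)|}\Big)>\Lambda .$$

*Proof.* See Appendix C. □

## VI. A Worked Example

Take $A=a>1$ and $B=1$, so that $\epsilon=1-pa^2$ and $K_*=-a$. At $p_c=a^{-2}$, we have $P=1/\bar p$, $S=\bar p$, $H=0$ and $\langle\theta,\theta'\rangle=\Omega\theta\theta'$. Further,

$$c=\bar p\,(Q+(a^2-1)R),\qquad g=\bar paR,\qquad\Theta=[0,\ a/(a^2-1)].$$

At the right endpoint of $\Theta$, the objective in (8) equals $\Omega QR/(Q+(a^2-1)R)$. This is largest at $Q=R=\zeta$. Therefore

$$\mathcal R_T^*\sim\frac{\zeta\,\Omega}{2a^2}\cdot\frac{\log\big((1-pa^2)T\big)}{1-pa^2}.$$

The uncompensated leader is worse by a factor of at least $(2a^2-1)/(2a^2-2)$. This exceeds $3.3$ at $a=1.1$ and is unbounded as $a\downarrow1$.

## VII. Conclusion & Discussions

We have found the leading term of the minimax regret at the limit of mean-square stabilizability. The growth of the state variance is offset by the shrinking of the set of useful gains, so the losses in (5) stay of order one. The divergence that remains comes from the memory of the loop.

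**Short horizons:** When $\epsilon T$ is bounded, Theorem 1 gives only $\mathcal R_T^*=\mathcal O(1/\epsilon)$, and we do not claim that this is sharp.

**Other plants:** With several inputs, eigenvalues on the unit circle (as in Table I of [1]), or a rotationally symmetric unstable spectrum, there may be several slow modes. Our proof does not cover these cases, and the exponent of $\epsilon$ may differ.

## Appendix A

**Lemma 4.** *For every $\delta>0$, there is a continuous sublinear function $\mu\ge0$ with $\max_\Theta\mu<1$ such that, for all large $N$, all $Y\in\mathcal Y$ and all $\ell\in\Theta$,*

$$-2\langle g(Y),\varphi(Y,\ell)\rangle\le(\Lambda+\delta)\frac{\kappa(Y)}{1-\mu(\ell)},\qquad\kappa(Y):=c(Y)-\mu(g(Y)). \tag{9}$$

*Proof.* Replace $\Theta$ in (8) by its closed neighbourhood $\Theta_+$ of small radius. By compactness, the resulting value $\Lambda_+$ is less than $\Lambda+\delta$. Let $\mu$ be the Minkowski gauge of $\Theta_+$. The left side of (9) is

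$$2\langle g,c\ell-g\rangle-2N\big(|g|^2|\ell|^2-\langle g,\ell\rangle^2\big).$$

Suppose first that $g$ and $\ell$ are dependent and this quantity is positive. Then $g=cs\nu$ and $\ell=r\nu$, with $|\nu|=1$ and $0<s<r<m:=1/\mu(\nu)$. Since $m\nu\in\Theta_+$, we have $cs(m-s)\le2\Lambda_+$. Also $4(r-s)(m-r)\le(m-s)^2$. Thus

$$2\langle g,c\ell-g\rangle=2c^2s(r-s)\le\Lambda_+\,c\,\frac{m-s}{m-r}=\Lambda_+\frac{\kappa(Y)}{1-\mu(\ell)}.$$

So (9) is strict for all dependent pairs with $Y\ne0$.

In general, the left side of (9) is at most $Cc^2$ and the right side is at least $c/C$. Hence (9) holds for every $N$ when $c$ is below some $c_0>0$. On the compact set $c\ge c_0$, it holds without the $N$ term in a neighbourhood of the dependent pairs. Outside that neighbourhood, the bracket multiplying $N$ is bounded away from zero, so large $N$ suffices. □

**Lemma 5.** *There are interior points $Y^0,Y^1$ of $\mathcal Y$ and a unit vector $\nu$ with $g(Y^i)=\gamma^i\nu$ such that, writing $c^i=c(Y^i)$ and $s^i=\gamma^i/c^i$, we have $\gamma^1>\gamma^0>0$ and $s^0>s^1$, and*

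$$\Lambda':=\tfrac12(\gamma^1-\gamma^0)(s^0-s^1)$$

*is arbitrarily close to $\Lambda$.*

*Proof.* Let $(Y,\vartheta)$ attain (8). As $\Lambda>0$, the vector $\vartheta$ is a multiple of $g(Y)/c(Y)\neq 0$ by a factor greater than one. So there is a semidefinite pair $\hat Y$ with $g(\hat Y)=g(Y)$ and $g(\hat Y)/c(\hat Y)=\vartheta$. Fix an interior point $Y^\circ$ of $\mathcal Y$ and put

$$Y^1=(1-t)Y+tY^\circ,\qquad Y^0=t\big[(1-t)\hat Y+tY^\circ\big].$$

For small $t>0$ both are interior, and $g(Y^0)=t\,g(Y^1)$. As $t\to0$, we have $Y^0\to0$, $Y^1\to Y$ and $s^0\to|\vartheta|$. □

## Appendix B

### Proof of Theorem 1: upper bound

Fix $N$ as in Lemma 4. Constants may depend on $N$, except the one denoted $C_0$. The filtered costs lie in $\mathcal Y$, so $\theta_k$ is bounded and Proposition 1 applies. Write $c_k'=c(Y_k')$, $g_k''=g(Y_k'')$, and so on, and put $b_k=(c_k+c_k'+c_k'')/\tau_k$.

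The filters are causal averages and $\tau_k$ is nondecreasing. Therefore

$$\sum b_k\le3\sum\frac{c_k}{\tau_k}\le\frac{C_0(1+L)}\epsilon,\qquad\sum\frac{b_k}{\tau_k}\le3\sum\frac{c_k}{\tau_k^2}\le\frac C\epsilon .$$

Call a quantity *negligible* if it is $\mathcal O((1+\eta L)/\epsilon)$. Thus $\eta\sum b_k$ and $\sum b_k/\tau_k$ are negligible. For any sequence, write $\dot u_k=(u_{k+1}-u_k)/\eta$.

*Step 1: the leader.* By (5), the objective defining $\ell_k$ has Hessian $(2\tau_k/\epsilon)(I+\mathcal O(\epsilon))$. Its gradient points outward on $|\theta|=D_1$, so the minimizer is interior. The first-order conditions give

$$\ell_{k+1}-\ell_k=\frac\epsilon{\tau_k}\big(g_k-c_k\ell_k+\mathcal O(\epsilon c_k)\big),\qquad \ell_k=\bar\ell_k+\mathcal O(\epsilon), \tag{10}$$

where $\bar\ell_k=\epsilon\sum_{j<k}g_j/\tau_k\in\Theta$. The be-the-leader inequality [12] gives

$$\sum f_k(\ell_k)-\min_{|\theta|\le D_1}\sum f_k(\theta)\le\frac{D_1^2}\epsilon+\sum\big[f_k(\ell_k)-f_k(\ell_{k+1})\big]\le C(\epsilon^{-1}+L). \tag{11}$$

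Also $|\theta_{k+1}-\theta_k|\le C\eta b_k$, so TV is negligible. Apply (6) to the algorithm and to the constant gains left by Lemma 2, and use (5) and (11). Up to negligible terms, the regret is at most

$$\sum c_kw_k-2\sum\langle g_k,v_k\rangle/\tau_k,\qquad w_k:=y_k-|\ell_k|^2. \tag{12}$$

*Step 2: the lag is cancelled.* By (10),

$$w_{k+1}=\rho w_k+\frac{2\epsilon}{\tau_k}\langle\ell_k,\,v_k-g_k+c_k\ell_k\rangle+\epsilon\,\mathcal O(\epsilon b_k+b_k/\tau_k).$$

The $N$ term of $\varphi$ is orthogonal to $\ell$, and $Y_k-Y_k''=\dot Y_k'+\dot Y_k''$. So the inner product equals $\langle\ell_k,N^3\dot g_k''-\varphi(\dot Y_k'+\dot Y_k'',\ell_k)\rangle$. Define

$$\psi_k=\frac{2\eta}{\tau_k}\big\langle\ell_k,\ N^3g_k''-\varphi(Y_k'+Y_k'',\ell_k)\big\rangle=\mathcal O(\eta b_k).$$

The middle term in the recursion is then $\psi_{k+1}-\psi_k+\mathcal O(\eta\epsilon b_k)$. Hence

$$w_{k+1}-\psi_{k+1}=\rho(w_k-\psi_k)+\epsilon\,\mathcal O(\eta b_k+b_k/\tau_k).$$

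Since $w_1=\psi_1=0$, the sum $\sum|w_k|$ is negligible.

*Step 3: fast variation does not help the adversary.* Let $\mathcal B_k$ be $\tau_k^{-1}$ times a bilinear form depending polynomially on $\ell_k$. By (10), the sequence $\mathcal B_k$ has total variation $\mathcal O(1)$. If $u,u'$ are fixed linear combinations of $Y'$ and $Y''$, summation by parts gives

$$\sum\big[\mathcal B_k(\dot u_k,u_k')+\mathcal B_k(u_k,\dot u_k')\big]=\mathcal O(1/\eta)-\eta\sum\mathcal B_k(\dot u_k,\dot u_k'),$$

which is negligible. Write $\simeq$ for equality up to terms whose sum with weights $1/\tau_k$ is negligible. With $h=g'-g''=\dot g''$, we have $g=g''+2h+\dot h$. Consequently,

$$\langle g,h\rangle\simeq2|h|^2,\qquad\langle g,\varphi(Y'',\ell)\rangle\simeq\langle g'',\varphi(Y'',\ell)\rangle+\langle h,\varphi(3Y''-Y',\ell)\rangle.$$

Completing the square gives

$$-2\langle h,\varphi(3Y''-Y',\ell)\rangle-4N^3|h|^2\le\frac{|\varphi(3Y''-Y',\ell)|^2}{4N^3}\le\frac{C_0(c'+c'')}N.$$

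Replacing $\ell_k$ by $\bar\ell_k$ in the remaining term costs $\mathcal O(\epsilon b_k)$ per round. So (12) is at most

$$-2\sum\frac{\langle g_k'',\varphi(Y_k'',\bar\ell_k)\rangle}{\tau_k}+\frac{C_0L}{N\epsilon}, \tag{13}$$

up to negligible terms.

*Step 4: a logarithmic potential.* The function $\kappa$ of Lemma 4 is nonnegative and superadditive on semidefinite pairs. Also

$$\sum_{j<k}Y_j-\sum_{j\le k}Y_j''=(Y_k'+Y_k'')/\eta-Y_k''\succeq0.$$

Therefore

$$\tau_k(1-\mu(\bar\ell_k))=1+\epsilon\,\kappa\Big(\sum_{j<k}Y_j\Big)\ge1+\epsilon\sum_{j\le k}\kappa(Y_j'').$$

By (9), the first term of (13) is at most

$$(\Lambda+\delta)\sum_k\frac{\kappa(Y_k'')}{1+\epsilon\sum_{j\le k}\kappa(Y_j'')}\le\frac{\Lambda+\delta}\epsilon\log(1+C\epsilon T).$$

Thus $\epsilon$ times the regret is at most $(\Lambda+\delta+C_0/N+C\sqrt\epsilon)L+C$. Choose $N$ large, then $\epsilon_0$ small, and rename $\delta$. □

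### Proof of Theorem 1: lower bound

Holding a random cost fixed for $1/\epsilon$ rounds is not enough, since a controller may adapt to it and beat every fixed gain. Instead, we prescribe a slowly moving gain and construct random costs for which it is exactly optimal among all causal controllers.

Fix $Y^i=(Q^i,R^i)$ from Lemma 5, then a small $\beta>0$, and let $\epsilon\le\beta$. Constants may depend on $Y^0,Y^1$, but depend on $\beta$ only when so marked.

*Step 1: the gain process.* Let $(i_k)_{k\ge0}$ be a stationary Markov chain on $\{0,1\}$, independent of the noise, the drops and the controller's randomness. It leaves state $i$ with probability

$$\epsilon\,c^i\,\frac{s^0-s^1}{2(\gamma^1-\gamma^0)}.$$

Let $\mathbb E_k$ denote conditioning on $i_0,\dots,i_k$. Put $\gamma_k=\gamma^{i_k}$, $\hat c_k=c^{i_k}$, $\bar c=\mathbb E\hat c_k$, $r_0=(s^0+s^1)/2$ and $m_k=\gamma_k-\mathbb E_{k-1}\gamma_k$. Checking the two states gives

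$$\mathbb E_{k-1}\gamma_k=\gamma_{k-1}+\epsilon(\gamma_{k-1}-r_0\hat c_{k-1}),\qquad\mathbb E_{k-1}m_k^2=\epsilon\Lambda'\hat c_{k-1}+\mathcal O(\epsilon^2), \tag{14}$$

and $\mathbb E_{k-1}|m_k|\le C\epsilon$. Define the martingale

$$r_k=r_{k-1}-\frac{\chi_km_k}{\bar c\,t_k},\qquad t_k=\beta^{-3}+\epsilon k,\qquad\chi_k=\mathbf 1\{|r_{k-1}-r_0|\le\beta\}.$$

Then $r_k=r_0+\mathcal O(\beta)$ surely. Since $\mathbb E(r_k-r_0)^2\le C\beta^3$, we have $\mathbb P(\chi_k=0)\le C\beta$. Put $K_k=K(r_k\nu)$ and $L'=\sum_{k\le T}\epsilon/t_k$, so that $L-C_\beta\le L'\le L$. The sequence $\theta_k=r_k\nu$, $k\geq1$, has $\mathbb E\,\mathrm{TV}\le C(1+L')$.

*Step 2: costs that make these gains optimal.* Let $\pi_k=\gamma_k/r_k$. By (2) and the definition of $g$,

$$R^{i_k}K_k+B^\top\big(\pi_kP/\epsilon+H(Y^{i_k})\big)(A+BK_k)=\frac{\pi_kr_k\nu-g(Y^{i_k})}{\bar p}+\mathcal O(\epsilon)=\mathcal O(\epsilon).$$

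This row vector lies in the row space of $A$, as $K_*$ and $\nu$ do. Write it as $\xi_k^\top A$ with $\xi_k=\mathcal O(\epsilon)$, and choose a symmetric $\Xi_k=\mathcal O(\epsilon)$ with $\Xi_kB=\xi_k$. Set

$$\Pi_k=\pi_kP/\epsilon+H(Y^{i_k})-\Xi_k,\qquad R_k=R^{i_k}+\xi_k^\top B,$$

$$\Phi_k=Q^{i_k}+\bar pR_kK_k^\top K_k+\mathcal L_{K_k}^\dagger\Pi_k,\qquad Q_k=Q^{i_k}+\Pi_{k-1}-\mathbb E_{k-1}\Phi_k.$$

With $Y_k=(Q_k,R_k)$, the following identities hold exactly:

$$R_kK_k+B^\top\Pi_k(A+BK_k)=0,\qquad\Pi_{k-1}=\mathbb E_{k-1}\big[M_{Y_k}(K_k)+\mathcal L_{K_k}^\dagger\Pi_k\big]. \tag{15}$$

We check that these costs are admissible. By (2) and (3),

$$\Phi_k=\Pi_k+(\hat c_k-\pi_k)P+\mathcal O(\epsilon).$$

By (14), $\mathbb E_{k-1}\pi_k-\pi_{k-1}=\epsilon(\pi_{k-1}-\hat c_{k-1}+\mathcal O(\beta))$. The chain jumps with probability $\mathcal O(\epsilon)$, so $\mathbb E_{k-1}\Phi_k=\Pi_{k-1}+\mathcal O(\beta)$. Hence $Y_k=Y^{i_k}+\mathcal O(\beta)\in\mathcal Y$ for small $\beta$.

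Iterating (15) gives $\Pi_k\succeq\mathbb E_k[\mathcal L_{K_{k+1}}^\dagger\cdots\mathcal L_{K_j}^\dagger\Pi_j]$. The right side tends to zero as $j\to\infty$, by Lemma 3 and bounded convergence. So $\Pi_k\succeq0$.

To remove end effects, let $\omega_k=\min\{1,\beta\epsilon(T-k)\}$. The adversary plays

$$\tilde Y_k=\omega_kY_k+\big((\omega_{k-1}-\omega_k)\Pi_{k-1},\,0\big).$$

The added term is semidefinite and $\mathcal O(\beta)$, so $\tilde Y_k\in\mathcal Y$. The identities (15) remain true for $\tilde Y_k$ and $\tilde\Pi_k=\omega_k\Pi_k$, and $\tilde\Pi_T=0$.

For any controller, even one that sees $i_k$ before acting, $X_k$ is conditionally independent of $i_k$ given $i_0,\dots,i_{k-1}$. Completing squares with (15) and telescoping $\mathbb E[X_k^\top\tilde\Pi_{k-1}X_k]$ gives

$$\mathbb EJ_T(\mathcal C)=\mathbb E\sum_{k=0}^{T}\mathrm{Tr}(\tilde\Pi_k\Omega)+\bar p\,\mathbb E\sum_{k=1}^T(\tilde R_k+B^\top\tilde\Pi_kB)(U_k-K_kX_k)^2.$$

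Thus $U_k=K_kX_k$ is optimal.

*Step 3: the regret of the optimal controller.* Compare it with the fixed gain $K_T\in\mathcal M$, applying (6) conditionally on the chain. The summands in (6) are bounded, and $\tilde Y_k=Y_k$ except in $\mathcal O(1/(\beta\epsilon))$ rounds. A supremum over cost sequences is at least an average, so

$$\mathcal R_T^*\ge\mathbb E\sum c_kz_k-\mathbb E\sum\big[f_k(r_T\nu)-f_k(r_k\nu)\big]-C_\beta/\epsilon-CL'. \tag{16}$$

For the second sum, we have $|\mathbb E_k\hat c_j-\bar c|\le C(1-\epsilon/C)^{j-k}$. With (14), this yields

$$\mathbb E_k(r_T-r_k)^2\le(\Lambda'/\bar c+C\beta)/t_k.$$

Expand $f_k$ around $r_k\nu$. The linear term has mean zero, because $r$ is a martingale and $f_k$ is determined by $i_0,\dots,i_k$. By (5), the second derivative along $\nu$ is $2\hat c_k+\mathcal O(\beta)$. Hence

$$\epsilon\,\mathbb E\sum\big[f_k(r_T\nu)-f_k(r_k\nu)\big]\le(\Lambda'+C\beta)L'. \tag{17}$$

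For the first sum, $z_k$ is bounded, and (7) gives $\epsilon\,\mathbb E\sum|z_k|\le C(1+L')$. Further,

$$-\mathbb E\big[\gamma_k(r_k^2-r_{k-1}^2)\big]=\frac{2\,\mathbb E[r_{k-1}\chi_km_k^2]}{\bar c\,t_k}+\mathcal O(\epsilon/t_k^2)=\big(2r_0\Lambda'+\mathcal O(\beta)\big)\frac\epsilon{t_k}.$$

So for $k\ge2$, (7) and (14) give

$$\mathbb E[\gamma_kz_k-\gamma_{k-1}z_{k-1}]=-\epsilon r_0\,\mathbb E[\hat c_{k-1}z_{k-1}]+\mathcal O(\epsilon^2\mathbb E|z_{k-1}|)+\big(2r_0\Lambda'+\mathcal O(\beta)\big)\frac\epsilon{t_k}.$$

Sum over $2\le k\le T+1$ and use $c_k=\hat c_k+\mathcal O(\beta)$:

$$\epsilon\,\mathbb E\sum c_kz_k=(2\Lambda'+\mathcal O(\beta))L'+\mathcal O(1). \tag{18}$$

Combining (16)–(18) gives $\epsilon\mathcal R_T^*\ge(\Lambda'-C\beta)L-C_\beta$. Choose $\Lambda'$ close to $\Lambda$, then $\beta$ small, then $\epsilon_0$ small. □

## Appendix C

*Proof of Proposition 2.* For $\theta_k=\ell_k$, (10) gives $\mathrm{TV}\le C(1+L)$. The left side of (11) is nonnegative, because the minimum of the leader's objective starts at zero and increases by at most $f_k(\ell_k)$ in round $k$. By Lemma 2, (6) and (11), the regret therefore equals

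$$\sum c_kz_k+\mathcal O(\epsilon^{-1}+L).$$

1) The variable $z_k$ depends only on $Y_1,\dots,Y_{k-1}$, and $\sum z_k=-y_{T+1}/\epsilon\le0$. Hence $\mathbb E\sum c_kz_k=\mathbb Ec_1\cdot\mathbb E\sum z_k\le0$.

2) Take $Y^0,Y^1$ from Lemma 5 and $r_0=(s^0+s^1)/2$. Alternate blocks in which $Y^i$ is played for $\lceil q/(\epsilon c^i)\rceil$ rounds, with $q$ large. By (10), $\ell_j=r_0\nu+\mathcal O(\epsilon+q/\tau_j)$. In a block of type $i$,

$$|\ell_{j+1}|^2-|\ell_j|^2=(-1)^i\,\frac{\epsilon c^i}{\tau_j}\big[r_0(s^0-s^1)+\mathcal O(\epsilon+q/\tau_j)\big].$$

By (7),

$$\epsilon\sum_kc_kz_k=-\sum_j\big(|\ell_{j+1}|^2-|\ell_j|^2\big)\cdot\epsilon\sum_{j<k\le T}\rho^{k-j-1}c_k.$$

The last factor is $c_j+\mathcal O(\rho^{n_j})$, where $n_j$ is the number of rounds until the block or the horizon ends. Over the blocks of either type, the weights $\epsilon c_j/\tau_j$ sum to $(\frac12+o(1))\log T$ as $T\to\infty$. Thus

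$$\epsilon\sum c_kz_k=\Big[\tfrac12r_0(s^0-s^1)(c^1-c^0)+\mathcal O(\epsilon+1/q)+o(1)\Big]\log T.$$

Let $T\to\infty$, $\epsilon\to0$, $q\to\infty$, and finally $t\to0$ in Lemma 5. The coefficient tends to $\Lambda\lim r_0/s^1$, which is the stated value. □
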